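# A square-root limit for non-degenerate multimode GKP codes protected by balanced modular dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellem, Robin, Campagne-Ibarcq and Rouchon computed the decoherence rates of square and hexagonal Gottesman–Kitaev–Preskill (GKP) qubits under modular dissipation. We ask how much other lattices and more oscillators can increase the exponent of these rates. As in their work, the rates are those of periodic observables, and the added noise is quadrature noise. For non-degenerate codes on $n$ modes with isotropically weighted (balanced) dissipators, we show that the exponent gains at most a factor $O(\sqrt n)$, although the squared code distance can grow like $n$. Barnes–Wall lattices reach this order. Sharper results hold for symplectic lattices scaled to encode $n$ qubits, in the high-energy limit without added noise. When $n$ is a power of two, the best balanced gain lies between $\frac23\sqrt n$ and $(1+o(1))\sqrt n$. For a random lattice it tends to the constant $\pi e$.

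## Introduction

A GKP code stores quantum information in grid states of one or several harmonic oscillators [1]. With ideal error correction, its resistance to small random displacements is set by the squared distance of a lattice. On $n$ modes this quantity can be proportional to $n$, as it is for random symplectic lattices [2, 3]. This is one of the main reasons to consider multimode codes [4]. It is natural to ask whether the advantage survives when errors are corrected by engineered dissipation.

In [5], the authors studied a Lindblad equation whose jump operators are first-order approximations of finite-energy stabilizers. A circuit implementation is proposed in [6]. They reduced the motion of periodic observables to a Witten Laplacian and obtained exponentially small decoherence rates for the square and hexagonal qubits. The hexagonal exponent is larger by $2/\sqrt3$, which is exactly the ratio of the squared distances. Other geometries and multi-qubit systems were left open.

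In [7], the authors introduced finite-energy stabilization of multimode grid codes and simulated two-mode examples, including one based on $D_4$. More recent analyses treat a single mode, either with two dissipators [8] or with a thermalized GKP Hamiltonian [9]. Barnes–Wall GKP codes have been studied for their fast decoder [10]. We know of no earlier bound on the rates of [5] that covers all lattices.

Here we show that the exponent stops following the distance. Let $\mu$ be the squared distance relative to the square code. Consider a symplectic lattice scaled to hold $n$ qubits, with balanced dissipators and no added noise. At high energy, its exponent is at most
$$
\min\{\mu,\ (1+o(1))\,n/\mu\}
$$
times that of the square code. The two terms meet at $\mu\approx\sqrt n$, the value for Barnes–Wall lattices, and these lattices reach two thirds of the bound. Random lattices saturate the second term.

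Several tools are borrowed. The path method for spectral gaps is that of Holley, Kusuoka and Stroock [11], and the reflection coupling is due to Lindvall and Rogers [12]. The moment identities for minimal vectors come from Venkov [13], and tangent polynomials are a standard device for spherical designs [14]. The obstruction is related to Khot and Naor's observation that a flat torus with no short dual vector embeds poorly in Hilbert space [15].

Sec. 1 defines the model and its decoherence rates. Sec. 2 states the lower bounds, and Sec. 3 gives the codes that reach them. Sec. 4 lists what remains open. Proofs are in the appendices.

## 1 Lindblad master equation

Let $\mathbf x=(\mathbf q_1,\dots,\mathbf q_n,\mathbf p_1,\dots,\mathbf p_n)$, with $[\mathbf x_i,\mathbf x_j]=iJ_{ij}$ and $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. A *code* is a full-rank lattice $\Lambda\subset\mathbb R^{2n}$ that is strictly contained in
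$$
\Lambda^\perp=\{\xi:\ \xi\cdot Jk\in2\pi\mathbb Z\text{ for all }k\in\Lambda\}.
$$
Its stabilizers are $\mathbf S_k=\pm e^{ik\cdot\mathbf x}$ for $k\in\Lambda$, with signs chosen so that $\mathbf S_k\mathbf S_l=\mathbf S_{k+l}$. Its logical Pauli operators are indexed by $\Lambda^\perp/\Lambda$. We set
$$
d=\min_{\xi\in\Lambda^\perp\setminus\Lambda}|\xi|,\qquad \mu=\frac{d^2}{\pi},\qquad
\Lambda^*=J\Lambda^\perp=\{a:\ k\cdot a\in2\pi\mathbb Z\text{ for all }k\in\Lambda\}.
$$

The code is *non-degenerate* if no nonzero vector of $\Lambda$ is shorter than $d$. It is a *scaled code* if $\Lambda=2\sqrt\pi\,L$, where $L$ is a symplectic lattice, that is, an image of $\mathbb Z^{2n}$ under $\mathrm{Sp}(2n,\mathbb R)$. A scaled code encodes $n$ qubits and has $\Lambda^\perp=\Lambda/2$. Its parameter $\mu$ is the minimal squared length of $L$, and its shortest stabilizers have $|k|^2=4\pi\mu$. In particular it is non-degenerate.

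A *scheme* is a finite spanning set $K=-K\subset\Lambda\setminus\{0\}$ with weights $w_k=w_{-k}>0$. For $\delta>0$ put
$$
A_k=e^{-\delta|k|^2/2},\qquad
\mathbf L_k=A_k\mathbf S_k(\mathbf 1-\delta\,k\cdot J\mathbf x)-\mathbf 1,\qquad
\gamma_k=\frac{w_k}{A_k^2}.
$$
With $\mathcal D[\mathbf L]\rho=\mathbf L\rho\mathbf L^\dagger-\frac12\{\mathbf L^\dagger\mathbf L,\rho\}$ and $\kappa\ge0$, we study
$$
\frac{d\rho}{dt}=\mathcal L\rho=\sum_{k\in K}\gamma_k\,\mathcal D[\mathbf L_k]\rho+\kappa\sum_{j=1}^{2n}\mathcal D[\mathbf x_j]\rho .\tag{1}
$$
The equations of [5] have $n=1$, $\gamma_k=1$, and $K$ equal to the set of shortest stabilizers. The parameters used there are $\eta=|k|$ and $\epsilon=\delta\eta$. The number $\delta$ fixes the envelope of the grid states, with nominally $1/(2\delta)$ photons per mode.

Write $\langle\cdot\rangle$ for the average over $K$ with weights $w_k$, and define
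$$
W=\sum_kw_k,\qquad H=\sum_kw_k\,kk^T,\qquad \ell^2=\langle|k|^2\rangle,\qquad \mathcal A=\min_kA_k .
$$
The scheme is *balanced* if $H=hI$ for some $h$, in which case $h=W\ell^2/(2n)$. Both schemes of [5] are balanced.

For $\xi\in\Lambda^\perp$, let $\mathcal F_\xi$ be the space of smooth functions such that $f(x+a)=e^{i\xi\cdot a}f(x)$ for all $a\in\Lambda^*$. Each such function defines a *periodic observable*:
$$
f(x)=e^{i\xi\cdot x}\sum_{l\in\Lambda}c_le^{il\cdot x}
\quad\longmapsto\quad
\mathbf O_f=e^{i\xi\cdot\mathbf x}\sum_{l\in\Lambda}c_l\mathbf S_l .
$$
This is a logical Pauli operator multiplied by a function of the syndrome. Up to smoothing, the Bloch coordinates of [5] are of this form.

**Theorem 1.** *For every scheme and every $f\in\mathcal F_\xi$, the identity $\mathcal L^*(\mathbf O_f)=\mathbf O_{\mathcal Gf}$ holds on Schwartz functions, where*
$$
\mathcal Gf=\tfrac12\nabla\cdot(\delta^2H+\kappa I)\nabla f-\delta\sum_k\gamma_kA_k\sin(k\cdot x)\,k\cdot\nabla f .\tag{2}
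$$

Appendix A proves this by extending the computation of [5]. It follows that any solution of (1), understood weakly against periodic observables, satisfies $\operatorname{Tr}(\mathbf O_f\rho_t)=\operatorname{Tr}(\mathbf O_{e^{t\mathcal G}f}\rho_0)$.

Let $\Gamma_\xi$ be the smallest real part of an eigenvalue of $-\mathcal G$ on $\mathcal F_\xi$. It is the decay rate of the longest-lived periodic representative of the Pauli operator $\xi$. The *decoherence rate* of the code is
$$
\Gamma=\max_{\xi\in\Lambda^\perp\setminus\Lambda}\Gamma_\xi .
$$
All our results concern this spectral quantity, so they need no existence theory for (1).

The operator (2) is reversible exactly when $(\delta^2H+\kappa I)^{-1}$ times its drift is a gradient. This means that every $k\in K$ is an eigenvector of $H$. Witten Laplacians therefore arise precisely from balanced families of vectors and their orthogonal unions.

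For a balanced scheme, set
$$
\sigma=\pi\mathcal A\Big(\delta+\frac{\kappa}{\delta h}\Big),\qquad
\nu=\frac{\delta h}{\mathcal A},\qquad
b=\frac{4\pi n}{\ell^2},\qquad
V(x)=b\,\Big\langle\frac{\mathcal A}{A_k}(1-\cos k\cdot x)\Big\rangle .
$$
Then $\mathcal G=\frac{\nu}{2\pi}(\sigma\nabla^2-\nabla V\cdot\nabla)$, and therefore
$$
\Gamma_\xi=\frac{\nu\sigma}{2\pi}\inf_{0\ne f\in\mathcal F_\xi}
\frac{\int|\nabla f|^2e^{-V/\sigma}}{\int|f|^2e^{-V/\sigma}},\tag{3}
$$
with integrals over $\mathbb R^{2n}/\Lambda^*$. The balance condition reads
$$
\langle(k\cdot x)^2\rangle=\frac{2\pi}{b}|x|^2 .\tag{4}
$$

For the square qubit, $\sigma$ is the parameter of the same name in [5], $\nu=2\mathcal A\epsilon\eta$ is the confinement rate, and $\Gamma\sim\frac4\pi\nu e^{-1/\sigma}$ as $\sigma\to0$. We therefore define the *gain* of any fixed scheme, at $\kappa=0$, by
$$
g=\lim_{\delta\to0}\ \pi\delta\log(1/\Gamma).
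$$
The square qubit has $g=1$. Upper bounds on $g$ will refer to the upper limit, and lower bounds to the lower limit.

## 2 Lower bounds on decoherence rates

**Theorem 2.** *For every code, every balanced scheme, and all $\delta>0$ and $\kappa\ge0$,*
$$
\Gamma\ \ge\ \frac{3\nu\sigma}{2\pi^2\mu}\,
\exp\Big(-\frac1\sigma\min\Big\{\mu,\ \frac{8\pi n}{\ell^2}\Big\}\Big).
$$
*If the code is non-degenerate, the minimum is at most $\sqrt{8n}$, so that $g\le\sqrt{8n}$.*

The proof is in Appendix B. For both qubits of [5], the exponential factor is exactly the one found there.

The first term of the minimum is the distance. The second reflects a cost of long stabilizers: each dissipator adds diffusion in proportion to $w_k|k|^2$, but adds only about $w_k$ to the height of the confining potential. In a non-degenerate code, a large distance forces all stabilizers to be long.

For scaled codes, Theorem 2 gives $g\le\min\{\mu,2n/\mu\}$. The factor 2 disappears in high dimension.

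**Theorem 3.** *There is an absolute constant $C$ such that every balanced scheme on a scaled code with $n\ge2$ satisfies*
$$
g\le\min\Big\{\mu,\ \Big(1+\frac{C\log n}{\sqrt n}\Big)\frac n\mu\Big\}.
$$
*In particular $g\le(1+o(1))\sqrt n$ as $n\to\infty$.*

This is also proved in Appendix B. Without balance, formula (3) is unavailable, but a coupling argument (Appendix C) gives a similar bound.

**Theorem 4.** *For any scheme on any code, let $h_-$ be the smallest eigenvalue of $H$. Put $\gamma=\sum_k\gamma_k$ and $R=d/\sqrt{\delta^2h_-+\kappa}$. Then*
$$
\Gamma\ge\frac{\sqrt\gamma}{2R}\,e^{-R\sqrt\gamma}.
$$
*For a non-degenerate code it follows that $g\le\pi\sqrt{2\chi n}$, where $\chi=\operatorname{Tr}H/(2nh_-)$ is at most the condition number of $H$.*

## 3 Codes reaching the bounds

A scheme is a *spherical $t$-design* if all its vectors have length $\ell$ and $\langle\cdot\rangle$ agrees with the spherical average on polynomials of degree at most $t$. For $t\ge2$ such a scheme is balanced.

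**Theorem 5.** *Suppose that the scheme is a spherical 4-design, and put*
$$
G=\frac{8\pi(n+1)}{3\ell^2},\qquad T=\frac G\sigma .
$$
*If $T\ge4n$, then*
$$
\Gamma\le3\nu\,\Big(\frac{7T}{n}\Big)^ne^{-T}.
$$
*In particular $g\ge G$.*

The proof is in Appendix D. We apply it to classical lattices. For the following properties, see the Conway–Sloane appendix of [2] (symplectic structure), [13, 16] (designs) and [17] (numerical data).

**Fact 6.** *After scaling to covolume one and applying a suitable isometry, the hexagonal lattice, the Barnes–Wall lattices $BW_{2n}$ for $n=2,4,8,\dots$, and the Leech lattice are symplectic. Their minimal squared lengths are $2/\sqrt3$, $\sqrt n$ and $4$. Their minimal vectors form spherical 4-designs. The hexagonal lattice and $BW_4=D_4$ maximize the minimal length among lattices of covolume one in their dimensions.*

*The lattice $BW_8=E_8$ is self-dual, and its 240 minimal vectors form a 6-design. Their inner products with a fixed one have absolute values $0,1,2$, with multiplicities $126,112,2$.*

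*The Leech lattice is self-dual, and its 196560 minimal vectors form a 10-design. The corresponding values are $0,1,2,4$, with multiplicities $93150,\ 94208,\ 9200,\ 2$.*

**Corollary 7.** *With equal weights on the shortest stabilizers, the associated scaled codes have the following gains.*

| Lattice | $n$ | $\mu$ | Gain |
|---|---|---|---|
| hexagonal | 1 | $2/\sqrt3$ | $g=2/\sqrt3$, as in [5] |
| $D_4$ | 2 | $\sqrt2$ | $g=\sqrt2$ |
| $E_8$ | 4 | 2 | $28/15\le g\le19/10$ |
| Leech | 12 | 4 | $2.87\le g\le3.16$ |
| $BW_{2n}$ | $2,4,8,\dots$ | $\sqrt n$ | $\frac{2(n+1)}{3\sqrt n}\le g\le\sqrt n$ |

*For $n=1$ and $n=2$, no balanced scheme on a scaled code has a larger gain.*

In particular, neither another lattice nor higher stabilizer harmonics improve the hexagonal qubit of [5] within balanced schemes. The Barnes–Wall construction also needs only polynomially many dissipators. Being a 4-design imposes $O(n^4)$ linear conditions on the weights, so Carathéodory's theorem gives a weighted 4-design with $O(n^4)$ of the same vectors. Theorem 5 applies to it unchanged.

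Theorems 2 and 5 are not asymptotic, so they also allow $n$ to vary together with $\delta$ and $\kappa$. Call a system *admissible* if its code is non-degenerate, its scheme is balanced, and $\delta|k|^2<0.8$ for all $k\in K$. The last condition is the hypothesis $\epsilon\eta/2<0.4$ of the energy estimate in [5]. Below, $\asymp$ means equality up to absolute constant factors.

**Corollary 8.** *Take suprema over admissible systems on at most $n$ modes.*

*(i) For $\kappa=0$ and any given $\delta\le1/50$,*
$$
\sup\ \log\frac\nu\Gamma\ \asymp\ \frac1\delta\min\Big\{\sqrt n,\ \frac1\delta\Big\}.
$$

*(ii) Let $0<\kappa\le10^{-3}/\sqrt n$. If $\delta$ is free and the total rate $\sum_k\gamma_k$ is at most 4 per mode, then*
$$
\sup\ \log\frac\nu\Gamma\ \asymp\ \frac{n^{3/4}}{\sqrt\kappa}.
$$

Both corollaries are proved in Appendix E. The single-mode exponents of [5, 6] have order $1/\delta$ and $1/\sqrt\kappa$. With enough modes, the exponent in (i) becomes quadratic in the nominal photon number, and no admissible system does better.

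Finally, let $L$ be drawn from the invariant probability measure on symplectic lattices. We use the mean value formula and the second moment formula of Kelmer and Yu [18, Eq. (0.6) and Theorem 1] in the following form.

**Fact 9.** *If $\varphi$ is real, even, bounded and compactly supported, the sum of $\varphi$ over the primitive vectors of $L$ has mean $\zeta(2n)^{-1}\int\varphi$ and variance at most $4\int\varphi^2$.*

**Theorem 10.** *For the scaled code of a random symplectic lattice, the supremum of $g$ over balanced schemes converges in probability to $\pi e$ as $n\to\infty$.*

The proof is in Appendix F. These codes have $\mu\approx n/(\pi e)$, so the constant in the second term of Theorem 3 is sharp. Their distance is much larger than that of Barnes–Wall codes, yet their best balanced exponent is smaller by a factor of order $\sqrt n$.

## 4 Conclusion

Among non-degenerate codes with balanced dissipators, the exponent of [5] can be improved by a factor of order $\sqrt n$, and no more. Distance is a good design criterion in one and two modes, but maximizing it is counterproductive in high dimension.

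The best asymptotic constant for scaled codes is only located between $2/3$ and $1$. Theorem 4 leaves room for very anisotropic schemes. Theorem 2 leaves room for degenerate codes, although it shows that a balanced gain proportional to $n$ requires $\ell$ to stay bounded. We have not treated photon loss, or readout by observables that do not commute with the stabilizers.

## Appendix A. Proof of Theorem 1

The Fourier coefficients of $f$ decrease rapidly, so the series for $\mathbf O_f$ converges on Schwartz space. It is thus enough to treat $\mathbf O=e^{i\xi\cdot\mathbf x}$ for an arbitrary $\xi\in\Lambda^\perp$.

Fix $k$, drop its index, and put $\mathbf P=k\cdot J\mathbf x$ and $m=k\cdot\xi$. Then $[\mathbf S,\mathbf O]=0$ and $[\mathbf P,\mathbf O]=m\mathbf O$. Hence
$$
[\mathbf O,\mathbf L]=A\delta m\,\mathbf S\mathbf O,\qquad
[\mathbf L^\dagger,\mathbf O]=-A\delta m\,\mathbf O\mathbf S^\dagger ,
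$$
and
$$
\begin{aligned}
\mathcal D^*[\mathbf L]\mathbf O
&=\tfrac12\big(\mathbf L^\dagger[\mathbf O,\mathbf L]+[\mathbf L^\dagger,\mathbf O]\mathbf L\big)\\
&=\tfrac12A\delta m\big(-A\delta[\mathbf P,\mathbf O]-(\mathbf S-\mathbf S^\dagger)\mathbf O\big)\\
&=-\tfrac12A^2\delta^2m^2\,\mathbf O-A\delta\,\frac{\mathbf S-\mathbf S^\dagger}{2i}\,(im)\,\mathbf O .
\end{aligned}
$$
Multiplying $\mathbf O_f$ by $\mathbf S$ multiplies $f$ by $e^{ik\cdot x}$, and the factor $im$ corresponds to $k\cdot\nabla$. The last line therefore corresponds to
$$
\tfrac12A^2\delta^2(k\cdot\nabla)^2-A\delta\sin(k\cdot x)\,k\cdot\nabla .
$$
The noise contributes
$$
\sum_j\mathcal D^*[\mathbf x_j]\mathbf O=-\tfrac12\sum_j[\mathbf x_j,[\mathbf x_j,\mathbf O]]=-\tfrac12|\xi|^2\mathbf O,
$$
which corresponds to $\frac12\nabla^2$. Summing with the rates $\gamma_k$ and $\kappa$ gives (2). ∎

## Appendix B. Proofs of Theorems 2 and 3

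Choose $\xi_0\in\Lambda^\perp\setminus\Lambda$ of length $d$, and put $a=J\xi_0\in\Lambda^*$. Since $\Lambda^{\perp\perp}=\Lambda$, the character $\xi\mapsto e^{i\xi\cdot a}$ of the finite group $\Lambda^\perp/\Lambda$ is nontrivial. Its image contains a root of unity with argument in $[2\pi/3,4\pi/3]$. Fix a corresponding $\xi$, so that
$$
|a|^2=\pi\mu,\qquad|1-e^{i\xi\cdot a}|^2\ge3,\qquad|1+e^{i\xi\cdot a}|\le1.\tag{5}
$$

**Lemma 11.** *Let the scheme be balanced, and let $\omega$ be a random polygonal path from $0$ to $a$, of length $|\omega|$. Suppose that, for each $y$, the event*
$$
E_y=\{V\le V(y)+B\text{ along }y+\omega\}
$$
*has probability at least $p$. Then*
$$
\Gamma_\xi\ge\frac{\nu\sigma}{2\pi}\,\frac{3p}{\mathbb E|\omega|^2}\,e^{-B/\sigma}.
$$

*Proof.* Parametrize $\omega$ on $[0,1]$ at constant speed. For $f\in\mathcal F_\xi$, (5) and the Cauchy–Schwarz inequality give
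$$
3|f(y)|^2\le|f(y+a)-f(y)|^2\le|\omega|^2\int_0^1|\nabla f(y+\omega(s))|^2\,ds .
$$
Multiply by $1_{E_y}e^{-V(y)/\sigma}$, which is at most $e^{B/\sigma}e^{-V(y+\omega(s))/\sigma}$ for every $s$. Take expectations and integrate over the torus. Translation invariance yields
$$
3p\int|f|^2e^{-V/\sigma}\le e^{B/\sigma}\,\mathbb E|\omega|^2\int|\nabla f|^2e^{-V/\sigma}.
$$
Now use (3). ∎

**Proof of Theorem 2.** Let $\omega$ be the segment from $0$ to $a$. Along $y+\omega$, the terms of $V$ with $k\cdot a=0$ are constant, and every other cosine varies by at most 2. The lemma applies with $p=1$ and
$$
B=2b\,\langle1_{k\cdot a\ne0}\rangle .\tag{6}
$$
Clearly $B\le2b=8\pi n/\ell^2$. Since $k\cdot a/(2\pi)$ is an integer, (4) also gives
$$
B\le2b\,\frac{\langle(k\cdot a)^2\rangle}{4\pi^2}=\frac{|a|^2}{\pi}=\mu .
$$
This proves the bound on $\Gamma$. A non-degenerate code has $\ell^2\ge\pi\mu$, and $\min\{\mu,8n/\mu\}\le\sqrt{8n}$. ∎

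**Proof of Theorem 3.** At $\kappa=0$, as $\delta\to0$, we have $\sigma\sim\pi\delta$, and $V$ converges uniformly to
$$
V_0(x)=b\,\langle1-\cos k\cdot x\rangle .
$$
If the hypothesis of Lemma 11 holds for $V_0$, with $p>0$ and $\mathbb E|\omega|^2<\infty$, it follows that $g\le B$.

A scaled code has $b\le n/\mu$. If $b\le n/(2\mu)$, Theorem 2 already gives the result. Otherwise (4) shows that $V_0$ is Lipschitz with constant
$$
\sqrt{2\pi b}\le b\sqrt{4\pi\mu/n}.
$$
Let $Z$ be a centered Gaussian vector with covariance $\theta^2I$, where $\theta^2=\log n/(4\pi\mu)$. Then $e^{-\theta^2|k|^2/2}\le n^{-1/2}$ for all $k\in K$. We use the path
$$
0\to Z\to Z+a\to a .
$$
By periodicity, $V_0$ takes the same values on the third leg as on the first. For $s\in[0,1]$, the mean rises on the first two legs are
$$
\begin{aligned}
\mathbb EV_0(y+sZ)-V_0(y)&=b\,\big\langle(1-e^{-s^2\theta^2|k|^2/2})\cos k\cdot y\big\rangle\le b,\\
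\mathbb EV_0(y+Z+sa)-V_0(y)&=b\,\big\langle\cos k\cdot y-e^{-\theta^2|k|^2/2}\cos k\cdot(y+sa)\big\rangle\le b\,(1+n^{-1/2}).
\end{aligned}
$$

Each of these values of $V_0$ is a function of the standard Gaussian vector $Z/\theta$, with Lipschitz constant at most $b\sqrt{\log n/n}$. By Gaussian concentration, it exceeds its mean by $3b\log n/\sqrt n$ with probability at most $n^{-9/2}$. Apply this at $s=0,\frac1n,\dots,1$ on both legs. Also, $|Z|^2\le8n\theta^2$ with probability at least $3/4$. All these bounds hold together with probability at least
$$
\tfrac34-2(n+1)n^{-9/2}\ge\tfrac13 .
$$

Minkowski's theorem gives $\mu\le2n$. On the event just described, the variation of $V_0$ between consecutive grid points is therefore at most
$$
\frac bn\sqrt{\frac{4\pi\mu}{n}}\,\max\{|Z|,|a|\}
\le\frac bn\max\{\sqrt{8\log n},\,4\pi\sqrt n\}=O(b/\sqrt n).
$$
So the lemma applies with $p=1/3$ and $B=b\,(1+C\log n/\sqrt n)$. Together with $b\le n/\mu$ and $g\le\mu$, this proves the theorem. ∎

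## Appendix C. Proof of Theorem 4

Keep $a$ and $\xi$ from (5), and put $\Sigma=\delta^2H+\kappa I$. Let $X_t$ be the diffusion on $\mathbb R^{2n}$ generated by (2). For any vector $v$, the Cauchy–Schwarz inequality gives
$$
\Big|\delta\sum_k\gamma_kA_k\sin(k\cdot x)\,k\cdot v\Big|
\le\sqrt\gamma\,(\delta^2\,v\cdot Hv)^{1/2}\le\sqrt\gamma\,(v\cdot\Sigma v)^{1/2}.
$$
Thus $\Sigma^{-1/2}X_t$ is a standard Brownian motion with a smooth drift of norm at most $\sqrt\gamma$.

Start two copies of $X$ at $y$ and $y+a$, and couple them by reflection in these rescaled coordinates [12]. Their initial distance is at most $R$. Until they meet, half their distance is at most $R/2+\sqrt\gamma\,t+\beta_t$, where $\beta$ is a real standard Brownian motion.

For $u,c>0$, the process $u+ct+\beta_t$ reaches zero by time $\tau$ with probability
$$
\Phi\Big(-\frac{u+c\tau}{\sqrt\tau}\Big)+e^{-2cu}\,\Phi\Big(\frac{c\tau-u}{\sqrt\tau}\Big),
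$$
where $\Phi$ is the normal distribution function. Hence the copies meet by time $\tau=R/(2\sqrt\gamma)$ with probability at least $p=\frac12e^{-R\sqrt\gamma}$.

Their laws at time $\tau$ therefore dominate a common measure $\lambda$ of mass $p$. The second law is the translate of the first by $a$. So the first law also dominates the translate $\lambda'$ of $\lambda$ by $-a$, and thus it dominates $(\lambda+\lambda')/2$. For $f\in\mathcal F_\xi$ we have $\int f\,d\lambda'=e^{-i\xi\cdot a}\int f\,d\lambda$. By (5),
$$
|e^{\tau\mathcal G}f(y)|\le\Big(1-p+\frac p2|1+e^{-i\xi\cdot a}|\Big)\|f\|_\infty\le\Big(1-\frac p2\Big)\|f\|_\infty .
$$
Applied to eigenfunctions, this gives $\Gamma_\xi\ge p/(2\tau)$, which is the stated bound.

At $\kappa=0$ we have $\gamma\to W$ as $\delta\to0$. Hence $g\le\pi d\sqrt{W/h_-}=\pi\sqrt{2\chi n}\;d/\ell$, and $d\le\ell$ for a non-degenerate code. ∎

## Appendix D. Proof of Theorem 5

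We start with a family of polynomial inequalities. Let
$$
F(u)=\sin^2\frac{\pi\sqrt u}{2}=\frac{\pi^2u}{4}\prod_{j\ge1}\Big(1-\frac{u}{4j^2}\Big)^2 .
$$
Take $Q(u)=u$ or $Q(u)=u(4-u)$ on $[0,4]$, or $Q(u)=u(4-u)^2(16-u)$ on $[0,16]$. In each case $F/Q$ is a limit of products of nonnegative decreasing affine functions, so it is convex. Let $P$ be $Q$ times the tangent line to $F/Q$ at $u=1$. Then, on the relevant interval,
$$
F\ge P,\qquad\text{with equality at }u=1\text{ and at the zeros of }Q.\tag{7}
$$
For $Q=u$ this reads $F(u)\ge2u-u^2$, which trivially extends to $u>4$.

Put $z=k\cdot x/\pi$ and $s=|x|^2/r^2$, where $r^2=\pi G/4$. All $A_k$ are equal, so $V=2b\langle F(z^2)\rangle$. The design property gives $\langle z^4\rangle=\frac{3n}{n+1}\langle z^2\rangle^2$. With (4) and $G=2b(n+1)/(3n)$, we obtain
$$
2b\langle z^2\rangle=Gs,\qquad2b\langle z^4\rangle=Gs^2 .
$$
Using $2u-u^2\le F(u)\le\pi^2u/4$, we deduce
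$$
G(2s-s^2)\le V(x)\le\frac{\pi^2}{4}Gs .\tag{8}
$$

At $x=a/2$, with $a\in\Lambda^*\setminus\{0\}$, every $z$ is an integer. There $\langle z^4\rangle\ge\langle z^2\rangle$, so $s\ge1$. This is Venkov's argument, and it shows that the open balls of radius $r$ centered on $\Lambda^*$ are disjoint.

For any $\xi\in\Lambda^\perp$, use in (3) the Lipschitz function
$$
f(x)=\sum_{a\in\Lambda^*}e^{i\xi\cdot a}f_0(x-a),\qquad f_0=\min\{1,\sqrt T\,(1-s)_+\}.\tag{9}
$$
This is allowed by density. Let $\Omega_r$ be the volume of one ball.

The gradient of $f_0$ is supported where $0\le1-s\le T^{-1/2}$. There $V/\sigma\ge T-1$ by (8), and $|\nabla f_0|^2\le4T/r^2=16/(\pi\sigma)$. The numerator in (3) is thus at most $\frac{16}{\pi\sigma}e^{1-T}\Omega_r$.

Next let $s_0=4n/(\pi^2T)$. Since $T\ge4n$, we have $s_0\le\frac12\le1-T^{-1/2}$. On the ball $\{s\le s_0\}$ we have $f_0=1$ and $V/\sigma\le n$. The denominator is thus at least $e^{-n}s_0^n\,\Omega_r$.

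It follows that, for every $\xi$,
$$
\Gamma_\xi\le\frac{8e}{\pi^2}\,\nu\,\Big(\frac{e\pi^2T}{4n}\Big)^ne^{-T}\le3\nu\Big(\frac{7T}{n}\Big)^ne^{-T}.\qquad∎
$$

The same construction gives an asymptotic statement for any balanced scheme.

**Lemma 12.** *Let the scheme be balanced. Suppose that $V_0\ge B$ on the sphere $|x|=r$, and that no nonzero vector of $\Lambda^*$ is shorter than $2r$. Then $g\ge B$.*

*Proof.* Fix $\varepsilon>0$. In (9), take $f_0$ to be a fixed cutoff supported in the ball of radius $r$. Choose it equal to 1 in that ball except on a thin outer shell where $V_0\ge B-\varepsilon$. For small $\delta$, the numerator in (3) is $O(e^{-(B-2\varepsilon)/\sigma})$. A fixed neighborhood of the origin contributes at least a constant times $e^{-\varepsilon/\sigma}$ to the denominator. Hence $g\ge B-3\varepsilon$. ∎

## Appendix E. Proofs of Corollaries 7 and 8

**Corollary 7.** Here $\ell^2=4\pi\mu$, so Theorems 2 and 5 give
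$$
\frac{2(n+1)}{3\mu}\le g\le\mu .
$$
This proves the Barnes–Wall row. The two sides coincide for the hexagonal lattice and for $D_4$. These lattices maximize $\mu$ in their dimensions, which proves their optimality.

For $E_8$ and the Leech lattice, consider the sphere $|x|=d/2$. On it, $|z|\le\ell d/(2\pi)=\mu$. Apply (7) with the second choice of $Q$ for $E_8$ and the third for the Leech lattice. Then $P(z^2)$ has degree 6 or 10 in $k$, so $\langle P(z^2)\rangle$ is constant on the sphere.

Evaluate this constant at $x=a/2$, with $a$ shortest in $\Lambda^*=\sqrt\pi L$. There $z$ runs over the inner products of Fact 6, for which (7) is an equality. Hence $V_0\ge2b\langle1_{|z|=1}\rangle$ on the whole sphere, with the average computed at $a/2$. Lemma 12 and (6) give
$$
2b\,\langle1_{|z|=1}\rangle\le g\le2b\,\langle1_{z\ne0}\rangle .
$$
For $E_8$, $b=2$, and the two fractions are $112/240$ and $114/240$. For the Leech lattice, $b=3$, and they are $94208/196560$ and $103410/196560$. ∎

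**Corollary 8, upper bounds.** An admissible system has $\mathcal A>2/3$ and $\pi\mu\le\ell^2<0.8/\delta$. Theorem 2 gives
$$
\log\frac\nu\Gamma\le\frac1\sigma\min\Big\{\frac{\ell^2}{\pi},\frac{8\pi n}{\ell^2}\Big\}+\log\frac{2\pi^2\mu}{3\sigma}.
$$

In case (i), $\sigma\ge2\delta$. The minimum is at most $\min\{1/\delta,\sqrt{8n}\}$, and the last term is at most $O(\log(1/\delta))$.

In case (ii), the rate constraint gives $h\le2\ell^2$. Thus $\sigma\ge2\pi\mathcal A\sqrt{\kappa/h}\ge2\sqrt\kappa/\ell$, and the first term is at most
$$
\frac{1}{2\sqrt\kappa}\min\Big\{\frac{\ell^3}{\pi},\frac{8\pi n}{\ell}\Big\}=O\big(n^{3/4}/\sqrt\kappa\big).
$$
For the last term, note that $\sigma\ge\pi\mathcal A\kappa/(\delta h)\ge\kappa$. On $m\le n$ modes, $\Lambda^\perp$ has covolume at most $(2\pi)^m$, and its minimal length is $d$ by non-degeneracy. Minkowski's theorem gives $\mu\le4n$. The last term is therefore at most $O(\log(n/\kappa))$, which is also $O(n^{3/4}/\sqrt\kappa)$.

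**Corollary 8, lower bounds.** Use the hexagonal code if $m=1$, and $BW_{2m}$ if $m\ge2$ is a power of two. In both cases
$$
\sqrt m\le\mu\le\tfrac2{\sqrt3}\sqrt m,\qquad G\ge\tfrac23\sqrt m .
$$
If $T\ge10m$, then $m\log(7T/m)\le T/2$, and Theorem 5 gives $\log(\nu/\Gamma)\ge T/3$.

For (i), take the largest such $m$ with $m\le\min\{n,(50\delta)^{-2}\}$. Then $\delta\ell^2=4\pi\mu\delta<0.3$, and
$$
T\ge\frac{2\sqrt m}{3\pi\delta}\ge10m .
$$

For (ii), take the largest such $m\le n$, equal rates with total $4m$, and $\delta=\sqrt{\kappa/2}/\ell$. Then $\delta\ell^2=\sqrt{2\pi\mu\kappa}<0.1$ and $h=2\mathcal A^2\ell^2$. Hence
$$
\sigma=\pi\delta(\mathcal A+\mathcal A^{-1})\le1.3\,\sqrt\kappa\,m^{-1/4},
\qquad
T\ge\frac{m^{3/4}}{2\sqrt\kappa}\ge10m .
$$
In both cases $m$ is within a factor 2 of its allowed maximum, which gives the stated orders. ∎

## Appendix F. Proof of Theorem 10

Fix $\varepsilon\in(0,1)$ and let $R_\pm^2=(1\pm\varepsilon)n/(\pi e)$. The ball of radius $R_-$ has volume $(\pi R_-^2)^n/n!\le(1-\varepsilon)^n$. By Fact 9, $\mu\ge R_-^2$ with probability tending to one. Theorem 3 then bounds every balanced gain by $(1+o(1))\pi e/(1-\varepsilon)$.

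For the converse, we build a scheme from the primitive vectors of length at most $R_+$. Choose $\theta>0$, and then an integer $j\ge1$, so that
$$
e^{-\theta/2}+\frac{2\theta^j}{2^jj!}\le\frac\varepsilon2 .
$$
The ball of radius $R_+$ has volume $\Omega\ge(1+\varepsilon)^n/(e\sqrt n)$. For a polynomial $P(y)$, let $E[P]$ be its average over the unit ball, and let
$$
\widehat E[P]=\frac{\zeta(2n)}{\Omega}\sum_{\substack{v\in L\text{ primitive}\\|v|\le R_+}}P(v/R_+).
$$
There are $n^{O(1)}$ monomials of even degree at most $2j+2$, and each is bounded by 1 on the unit ball. By Fact 9 and Chebyshev's inequality, with probability tending to one they all satisfy
$$
|\widehat E[P]-E[P]|\le\Omega^{-1/3}.\tag{10}
$$
The right side is exponentially small in $n$.

We next choose weights that make the scheme exactly balanced. On symmetric matrices, the linear map
$$
M\mapsto E[(y\cdot My)\,yy^T]=\frac{2M+(\operatorname{Tr}M)I}{(2n+2)(2n+4)}
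$$
has an inverse of norm $O(n^2)$. By (10), so does the same map with $\widehat E$ in place of $E$, for large $n$. There is therefore an exponentially small $M$ such that
$$
\widehat E[(1+y\cdot My)\,yy^T]=E[yy^T]=\frac{I}{2n+2}.
$$
Give the stabilizer $k=2\sqrt\pi\,v$ the weight $1+y\cdot My>0$, where $y=v/R_+$. This scheme is balanced. It has $\ell^2\le4\pi R_+^2$, so $b\ge\pi e/(1+\varepsilon)$.

Let $r^2=2n\theta/(4\pi R_+^2)$, which does not depend on $n$. For $|x|=r$ we have $k\cdot x=\sqrt{2n\theta}\;y\cdot x/r$. Under $E$, the moments of this variable tend to those of a centered Gaussian of variance $\theta$. By (10) and the smallness of $M$, the same holds under $\langle\cdot\rangle$ up to order $2j$, uniformly in $x$.

The Taylor polynomial of $\cos u$ of degree $2j-2$ has error at most $u^{2j}/(2j)!$. The Gaussian mean of this error bound is $\theta^j/(2^jj!)$. Hence, for large $n$,
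$$
\langle\cos k\cdot x\rangle\le e^{-\theta/2}+\frac{2\theta^j}{2^jj!}+o(1)\le\varepsilon
\qquad\text{for }|x|=r .
$$
Thus $V_0\ge(1-\varepsilon)b$ on this sphere. The minimal length $\sqrt{\pi\mu}\ge\sqrt\pi R_-$ of $\Lambda^*$ exceeds $2r$ for large $n$, so Lemma 12 gives
$$
g\ge\pi e\,\frac{1-\varepsilon}{1+\varepsilon}.
$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎
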